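# The Minimax Complexity of Byzantine-Robust Variance-Reduced Federated Learning over Non-i.i.d. Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the time needed to solve a strongly convex federated finite-sum problem under Byzantine attacks. There are $W$ workers with $J$ smooth sample costs each, at most a fraction $\alpha<1/2$ of the workers are Byzantine, and the condition number is $\kappa$. If each worker evaluates one sample gradient per time slot, the minimax number of slots is

$$\tilde\Theta\Big(J+\sqrt\kappa+J^{3/4}\kappa^{1/2}W^{-1/4}+J^{4/5}(\alpha\kappa)^{2/5}\Big).$$

The first three terms are necessary even without attacks. The last is the entire price of robustness, and it grows more slowly than $\sqrt\kappa$. Our method learns its aggregation weights from randomly placed full-gradient audits. It needs no trusted data, and on non-i.i.d. data it converges linearly to a learning error that is order-optimal when $\alpha$ is bounded away from $1/2$. The matching lower bound holds for all randomized methods, with unlimited communication and arbitrary aggregation.

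## I. Introduction

In federated learning, a central node trains a model on data that remain with the workers. Some workers may be Byzantine and send whatever messages harm the training most. They can hide behind two kinds of disagreement: the *inner variation* among the samples of a regular worker, and the *outer variation* among the regular workers.

Peng, Wu, Ling and Chen [1] showed that, for finite sums, the inner variation can be removed from the learning error while the effect of the outer variation is reduced. Their method combines SAGA, resampling and the geometric median. The effect of the outer variation is now well understood. If its size is $\delta^2$ and the cost is $\mu$-strongly convex, a squared error of order $\alpha\delta^2/\mu^2$ is unavoidable and attainable [3], [4].

The cost of removing the inner variation has remained unknown. The guarantee of [1] takes $\tilde O(J^2\kappa^2)$ sample gradients per worker. Later methods are faster, but we know of no matching lower bound. In particular, it was unclear whether robustness must slow down a variance-reduced method at all.

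### A. Our contributions

Define

$$T_\star:=J+\sqrt\kappa+J^{3/4}\kappa^{1/2}W^{-1/4}+J^{4/5}(\alpha\kappa)^{2/5}.\tag{1}$$

**C1)** In the setting of [1], we give a method that reaches squared error $24\alpha\delta^2/((1-2\alpha)^2\mu^2)+\varepsilon$ in $\tilde O(T_\star\log(1/\varepsilon))$ expected slots. The time bound is uniform over $\alpha<1/2$, and the error bound holds on every run.

**C2)** We prove that every method needs $\tilde\Omega(T_\star)$ slots to reduce the initial distance by a factor of ten, even if the outer variation is zero.

**C3)** These bounds determine when robustness is free. Up to logarithms, it costs no time if at most $\sqrt W$ workers are Byzantine, or if $\kappa\ge\alpha^4J^{1/2}W^{5/2}$. Elsewhere it can cost a polynomial factor, which more workers cannot recover at a fixed $\alpha$.

### B. Related works

Variance reduction was used for Byzantine-robustness in [2], and developed in [1], [5]–[7]. Without compression, the linear rate of Rammal et al. [7] corresponds to $\tilde O(J+\kappa+\kappa\sqrt{J(\alpha+1/W)})$ slots. The accelerated methods of [8], [9] take $\tilde O(J\sqrt\kappa)$ slots when run with full local gradients. The lower bounds of [8] concern bounded-variance stochastic oracles and a prescribed class of aggregators.

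Alistarh, Allen-Zhu and Li [10] used the history of each worker to obtain the noise coefficient $\alpha^2+1/W$ for SGD. Online robust mean estimation [11] also exploits the fact that the corrupted sources stay the same over time. Random checks were used in [12], where peers recompute gradients on shared data. Aggregation weights were learned from validation data in [13]. Our audits require neither kind of data.

On one machine, a strongly convex sum of smooth costs can be minimized with $\tilde O(J+J^{3/4}\sqrt\kappa)$ gradients [14]. This is optimal for linear-span methods under average smoothness [15]. Lower bounds under individual smoothness for nonconvex and Polyak–Łojasiewicz sums are given in [16], through the related idea of spreading a weak signal over many samples.

Our method uses several known tools: recursive gradient estimation [17], centered clipping [18], exponentiated gradients [19], inexact acceleration [20], recursive regularization [21] and the accelerated proximal extragradient scheme [22]. Our hard instance uses Nesterov's chain with flattened links, as in [23]. Our attack is a sequential version of the contamination argument in [24]. The new parts are a bound on the total damage that Byzantine workers can cause over a run, and an attack showing that this damage is unavoidable.

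## II. Problem Formulation and Preliminaries

The workers are divided into a regular set $\mathcal R$ of size $R$ and a Byzantine set $\mathcal B$. These sets are fixed and unknown. The central node knows a bound $B<W/2$ on $|\mathcal B|$, and $\alpha:=B/W$. The goal is to approximate

$$x^*=\arg\min_{x\in\mathbb R^p}f(x),\qquad f:=\frac1R\sum_{w\in\mathcal R}f_w,\qquad f_w:=\frac1J\sum_{j=1}^Jf_{w,j}.$$

A prime denotes a gradient.

**Time and attacks.** In one *slot*, each regular worker $w$ may evaluate $(f_{w,j}(x),f'_{w,j}(x))$ at one pair $(j,x)$. Different workers may use different pairs. Communication and other computation are unrestricted, and the sender of each message is known. One iteration of [1] takes one slot. Byzantine workers collude and know all costs, all past events and the current regular messages. They do not know future random choices.

**Trimmed mean.** This rule discards the $B$ largest and $B$ smallest values in each coordinate and averages the rest. We use the following form of a known bound [4].

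**Property 1.** *If the regular messages $v_w$ have mean $\bar v$, then the trimmed mean $\hat v$ satisfies*

$$\|\hat v-\bar v\|^2\le\frac{2\alpha}{(1-2\alpha)^2}\cdot\frac1R\sum_{w\in\mathcal R}\|v_w-\bar v\|^2.$$

*Proof.* Fix a coordinate, subtract the regular mean, and sort the regular values as $h_1\le\dots\le h_R$. The retained values sum to at most $\sum_{i=B+1}^{W-B}h_i$. This equals minus the sum of at most $2B$ other regular values, so it is at most $(2B\sum_ih_i^2)^{1/2}$. The lower bound is symmetric. Divide by $W-2B$, square, and sum over coordinates. ∎

**Why the exponent $2/5$?** The following heuristic guides both proofs. An accelerated method that makes $K$ passes over the data solves about $K$ proximal problems with parameter $\lambda\approx\mu K^2$. Within a pass, a worker can track its gradient with relative noise $\nu\approx L/(\lambda\sqrt J)$, where $L=\kappa\mu$. Averaging controls this noise if $\nu\lesssim\sqrt W$, which gives the third term of (1).

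Byzantine workers can hide a bias $\alpha\nu$ in the noise. Excluding this bias in every pass would require $\alpha\nu\lesssim1$ and cost $J^{3/4}\sqrt{\alpha\kappa}$ slots. However, each spoiled pass reveals something about who spoiled it, so only about $\alpha^2\nu^2$ passes can be spoiled *in total*. Balancing $\alpha^2\nu^2$ with $K$ gives $K^5\approx\alpha^2\kappa^2/J$, and $KJ$ is then the last term of (1).

## III. Algorithm Development

Fix $\varepsilon>0$. With $\mu,L,\delta$ as in Section IV-A, set

$$m:=\lceil\log_2(\kappa JW)\rceil+20,\qquad\theta:=2^{-16}m^{-2},\qquad\tau:=\frac{\theta^2J}{T_\star},\qquad\lambda:=\frac{\mu}{\tau^2},$$

$$N:=80mJ,\qquad n:=mN,\qquad\nu:=\frac{11L}{\lambda\sqrt J},\qquad\zeta^2:=\frac{2\alpha\delta^2}{(1-2\alpha)^2}+\frac{\mu^2\varepsilon}{24}.$$

By (1), we have $T_\star/J\ge1$, $(T_\star/J)^2\ge\kappa/\sqrt{JW}$ and $(T_\star/J)^5\ge\alpha^2\kappa^2/J$. Hence

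$$\tau\le\theta^2,\qquad\nu\le\theta\sqrt R,\qquad(\alpha m\nu/\theta)^2\le T_\star/J.\tag{2}$$

**Full passes.** The call $\mathrm{Full}(x)$ asks every worker for $f_w'(x)$ and returns the trimmed mean. It takes $J$ slots. By Property 1 and Assumption 2, it always satisfies

$$\|\mathrm{Full}(x)-f'(x)\|\le\zeta.\tag{3}$$

The method repeatedly tries to halve the measured gradient norm $r$ of a proximal cost $F$. We call each try an *attempt*. An attempt visits $n$ query points and has three ingredients.

**Tracking.** Each regular worker initializes $v_w$ with its exact local gradient at the starting point. The segment to each subsequent query point is cut into the fewest equal pieces of length at most $32mr/(\lambda n)$. For each piece $[a,a^+]$, the worker draws a fresh uniform index $j$ and updates

$$v_w\leftarrow v_w+f'_{w,j}(a^+)-f'_{w,j}(a).\tag{4}$$

It sends $v_w$ on reaching the query point.

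**Aggregation.** Let $b:=(m\nu+\theta/\alpha)r$. The central node chooses a message $c$ that has more than $W/2$ messages, itself included, within distance $2b$. If there is none, it chooses any message. Let $u_w$ be the projection of $v_w-c$ onto the ball of radius $4b$ about zero. For $q\in\mathbb R^W$ with $\|q\|_1\le1$, define

$$\mathrm{Agg}_q:=c+\sum_{w=1}^W\Big(\frac1W+2\alpha q_w\Big)u_w.\tag{5}$$

If $B=0$, we take $b=\infty$, so that (5) is the ordinary mean. The method uses

$$q_w=\frac{\sinh\omega_w}{\sum_{w'}\cosh\omega_{w'}},$$

where $\omega\in\mathbb R^W$ starts at zero and is never reset.

**Audit.** After the attempt, the central node draws one of its $n$ query points $y$ uniformly and computes $\hat g=\mathrm{Full}(y)$. The messages already received at $y$ define the convex loss $\ell(q):=\|\mathrm{Agg}_q-\hat g\|/r$. Its subgradients have $\ell_\infty$-norm at most

$$G:=8(\alpha m\nu+\theta).$$

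Using a subgradient $d$ at the current $q$, the central node updates

$$\omega\leftarrow\omega-(2\theta/G^2)\,d.\tag{6}$$

---

**Algorithm 1: $\mathrm{Attempt}(F,x,r)$**

1. Set $o_0=x$ and initialize tracking at $x$.
2. For stages $i=0,\dots,m-1$:
   - Set $\lambda_i=2^i\lambda$, $L_i=L+2\lambda_i$ and $\rho_i=2r/\lambda_i$.
   - Set $F_0=F$, and $F_i=F+\frac{\lambda_i}2\|\cdot-o_i\|^2$ for $i\ge1$.
   - Let $\Pi_i$ project onto the ball of radius $\rho_i$ about $o_i$. Set $x_0=z_0=o_i$.
   - For $t=1,\dots,N$, with $\gamma_t=2/(t+1)$, query $y_t=(1-\gamma_t)x_{t-1}+\gamma_tz_{t-1}$ and compute
   $$g_t=\mathrm{Agg}_q+(F_i-f)'(y_t),\qquad z_t=\Pi_i\Big(z_{t-1}-\frac{t\,g_t}{2L_i}\Big),\qquad x_t=(1-\gamma_t)x_{t-1}+\gamma_tz_t.$$
   - Set $o_{i+1}=x_N$.
3. Perform the audit (6) and return $o_m$.

---

**Algorithm 2: Accelerated variance reduction with audited weights**

Set $z^0=x^0$. For $k=0,1,\dots$:

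1. Set $y^k=(x^k+\tau z^k)/(1+\tau)$ and $F=f+\frac\lambda2\|\cdot-y^k\|^2$.
2. Set $x=y^k$, $g=\mathrm{Full}(x)$, $r=\|g\|$ and $r_{\min}=\max\{\zeta/\theta,\ r/(8\kappa)\}$.
3. While $r>r_{\min}$:
   - Compute $\tilde x=\mathrm{Attempt}(F,x,r)$, $\tilde g=\mathrm{Full}(\tilde x)$ and $\tilde r=\|\tilde g+\lambda(\tilde x-y^k)\|$.
   - If $\tilde r\le r/2$, the attempt *succeeds* and $(x,g,r)\leftarrow(\tilde x,\tilde g,\tilde r)$. Otherwise it *fails* and $(x,g,r)$ is kept.
4. Set $x^{k+1}=x$ and $z^{k+1}=(z^k+\tau x-\tau g/\mu)/(1+\tau)$.

---

Each $F_i-f$ is a known quadratic, so the central node needs only $O(W^2p)$ arithmetic operations per query.

## IV. Theoretical Analysis

### A. Assumptions

**Assumption 1 (Strong convexity and smoothness).** The cost $f$ is $\mu$-strongly convex, and every regular sample cost $f_{w,j}$ has an $L$-Lipschitz gradient. We write $\kappa:=L/\mu$.

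**Assumption 2 (Bounded outer variation).** For all $x$, $\frac1R\sum_{w\in\mathcal R}\|f'_w(x)-f'(x)\|^2\le\delta^2$.

These are the conditions behind the main theorem of [1], which states smoothness for $f$ and uses it for each sample in the SAGA variance bound. The sample costs need not be convex, and the inner variation may be arbitrarily large.

### B. Concentration properties

Lemmas 1–4 hold under Assumptions 1 and 2 and are proved in Appendix A. The first three concern one attempt made by Algorithm 2, conditionally on the history before it. At a query point $y$, let $\xi_w:=v_w-f_w'(y)$ and $\bar\xi:=\frac1R\sum_{w\in\mathcal R}\xi_w$. Let $\mathcal E$ be the event that $\|\xi_w\|\le m\nu r$ for all regular workers and all query points of the attempt.

**Lemma 1.** *The updates (4) take at most $4n$ slots. At every query point, $\mathbb E\|\bar\xi\|\le\theta r$. Moreover, $\Pr(\mathcal E^c)\le2We^{-m^2/2}$.*

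The next lemma provides one weight vector that is good throughout the run, although the most heterogeneous workers may change from point to point.

**Lemma 2.** *There is a vector $q^*$, depending only on $\mathcal R$ and $B$, with $\|q^*\|_1\le1$, such that on $\mathcal E$ every query point satisfies*

$$\|\mathrm{Agg}_{q^*}-f'(y)\|\le\|\bar\xi\|+\theta r/8.$$

Let $e(q)$ be the average of $\|\mathrm{Agg}_q-f'(y)\|/r$ over the $n$ query points, computed from the messages actually sent. To spoil an attempt, an attack must make this *average* large, so it shows up in a random audit.

**Lemma 3.** *If the weights used in an attempt satisfy $e(q)\le32\theta$, then the attempt succeeds.*

**Lemma 4.** *Under every attack, the number $M$ of attempts in the first $k$ iterations of Algorithm 2 satisfies*

$$\mathbb EM\le2mk+5mT_\star/J.$$

### C. Main theorems

**Theorem 1 (Upper bound).** *Let Assumptions 1 and 2 hold, with $\alpha<1/2$, $\|x^0-x^*\|\le D$ and $0<\varepsilon\le D^2$. Under every attack, Algorithm 2 satisfies*

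$$\|x^k-x^*\|^2\le2\kappa D^2\Big(1-\frac\tau3\Big)^k+\frac{24\alpha\delta^2}{(1-2\alpha)^2\mu^2}+\frac\varepsilon2.\tag{7}$$

*The first term is at most $\varepsilon/2$ after $k=\lceil3\tau^{-1}\ln(4\kappa D^2/\varepsilon)\rceil$ iterations. The expected number of slots used by then is*

$$O\Big(T_\star\log^7(2\kappa JW)\log\frac{4\kappa D^2}\varepsilon\Big),$$

*with an absolute implied constant.*

**Theorem 2 (Lower bound).** *There is an absolute constant $c_0>0$ with the following property. Fix $J,W\ge1$, $0\le B<W/2$, $L\ge\mu>0$ and $D>0$. Consider any randomized method that outputs $\hat x$ after at most*

$$c_0T_\star/\log^2(2\kappa JW)$$

*slots. There are an instance satisfying Assumptions 1 and 2 with $\delta=0$ and $\|x^0-x^*\|\le D$, and an attack by at most $B$ workers, for which*

$$\Pr\big(\|\hat x-x^*\|^2>D^2/100\big)\ge1/2.$$

*The dimension of the instance is polynomial in $\kappa JW$.*

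By Markov's inequality, Algorithm 2 finishes within four times its expected time bound with probability at least $3/4$. The minimax time is therefore $\tilde\Theta(T_\star)$ whenever the target error in Theorem 1 is at most $D^2/100$.

**Table I.** Slots needed to reach the learning error of each method, without logarithms and for $\alpha$ bounded away from its tolerance limit.

| Method | Slots | $\kappa=W=J^3$, constant $\alpha$ |
|---|---|---|
| SAGA with resampling [1] | $J^2\kappa^2$ | $J^8$ |
| Byz-VR-MARINA 2.0 [7] | $J+\kappa+\kappa\sqrt{J(\alpha+1/W)}$ | $J^{7/2}$ |
| Accelerated full gradients [8], [9] | $J\sqrt\kappa$ | $J^{5/2}$ |
| **Theorems 1 and 2** | $T_\star$ | $J^2$ |
| Theorems 1 and 2 with $B=0$ | $J+\sqrt\kappa+J^{3/4}\kappa^{1/2}W^{-1/4}$ | $J^{3/2}$ |

**Remark 1.** Up to constants, $T_\star$ never exceeds the first three rows. For the second row, note that the last two terms of (1) are weighted geometric means of $J$ with $\kappa\sqrt{J/W}$ and with $\alpha\kappa\sqrt J$. The last term is dominated by the third when $\kappa\ge\alpha^4J^{1/2}W^{5/2}$. When $B\le\sqrt W$, it is at most a weighted geometric mean of the first and third. Together with the last column, this gives C3.

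**Remark 2.** The learning error in (7) is order-optimal for $\alpha$ bounded away from $1/2$, by the argument of [3]. Let $B$ workers report the cost $\mu x^2/2-\delta x/\sqrt\alpha$, and let the others report $\mu x^2/2$. The minimizer is $\sqrt\alpha\,\delta/\mu$ if all are regular, and $0$ if those $B$ are Byzantine. Both cases satisfy Assumption 2 and produce the same messages.

## V. Conclusions

We have characterized, up to logarithms, the time needed to eliminate the inner variation in the setting of [1]. Byzantine workers add exactly the term $J^{4/5}(\alpha\kappa)^{2/5}$ to the attack-free complexity. The constants and logarithmic factors of our method are large, and we make no claim about its practical speed. In the hard instances, every local cost $f_w$ is strongly convex but the sample costs are nonconvex. If every sample cost is convex, Theorem 1 still applies, but the minimax time for that smaller class remains open.

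## Appendix A. Proofs of Lemmas 1–4

We use two published inequalities.

**Martingale bound** [25, Theorem 3.5]. Suppose a Hilbert-space martingale starts at zero and has increments bounded in norm by constants $a_i$, with $\sum_i a_i^2\le a^2$. Its norm ever reaches $ua$ with probability at most $2e^{-u^2/2}$.

**Exponential weights** [26, Theorem 2.2]. With $2W$ experts, losses in $[-G,G]$ and learning rate $\eta$, the regret on every sequence of $M$ rounds is at most $\ln(2W)/\eta+\eta G^2M/2$.

### Proof of Lemma 1

All iterates of stage $i$ lie in a ball of radius $\rho_i$. Thus $\|y_t-x_{t-1}\|$ and $\|x_t-y_t\|$ are each at most $2\rho_i\gamma_t$. Whatever the attack, the path through all query points has length at most

$$8\ln(N+1)\sum_i\rho_i\le32mr/\lambda,$$

since $\ln(N+1)\le m$. There are therefore at most $2n$ pieces, each costing two slots.

A piece is determined before its indices are drawn. Hence the tracking errors are martingales whose increments are conditionally independent across regular workers. Each increment has norm at most $64Lmr/(\lambda n)$, and

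$$2n\Big(\frac{64Lmr}{\lambda n}\Big)^2=\frac{102.4\,L^2r^2}{\lambda^2J}\le\nu^2r^2.$$

Each query point is reached at a bounded stopping time, so $\mathbb E\|\bar\xi\|^2\le\nu^2r^2/R\le\theta^2r^2$ by (2). The martingale bound with $u=m$ and a union bound over workers give the last claim. ∎

### Proof of Lemma 2

For $B=0$, take $q^*=0$. Otherwise set $q_w^*=|\mathcal B|/(2BR)$ on $\mathcal R$ and $q_w^*=-1/(2B)$ on $\mathcal B$. Then $\|q^*\|_1=|\mathcal B|/B\le1$, and

$$\mathrm{Agg}_{q^*}=c+\frac1R\sum_{w\in\mathcal R}u_w.$$

Write $h_w=f_w'(y)-f'(y)$. Every attempt has $\theta r\ge\zeta$. By Assumption 2, the number of regular workers with $\|h_w\|>\theta r/\alpha$ is at most

$$\frac{W\alpha^2\delta^2}{\zeta^2}\le\frac{W\alpha(1-2\alpha)^2}2<R-\frac W2.$$

On $\mathcal E$, more than $W/2$ messages thus lie within $b$ of $f'(y)$, and each of them qualifies as a center. Since two strict majorities intersect, every qualifying center satisfies $\|c-f'(y)\|\le3b$.

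For a regular worker, it follows that $\|v_w-c\|\le m\nu r+\|h_w\|+3b$. Clipping changes its message by at most

$$\big(\|h_w\|-\theta r/\alpha\big)_+\le\frac{\alpha\|h_w\|^2}{4\theta r}.$$

The average change is at most $\alpha\delta^2/(4\theta r)\le\zeta^2/(8\theta r)\le\theta r/8$. The unclipped regular mean is $f'(y)+\bar\xi$, which proves the claim. ∎

### Proof of Lemma 3

Let $x_i^*$ minimize $F_i$, which is $\lambda_i$-strongly convex and $L_i$-smooth. Let $e_i$ be the average of $\|g_t-F_i'(y_t)\|/r$ over stage $i$, so that $e(q)=\frac1m\sum_ie_i$.

*One stage.* Suppose that $\|x_i^*-o_i\|\le\rho_i$, and put $A_t=t(t+1)/2$. Smoothness, convexity and $x_t-y_t=\gamma_t(z_t-z_{t-1})$ give

$$A_tF_i(x_t)\le A_{t-1}F_i(x_{t-1})+tF_i(x_i^*)+t\langle F_i'(y_t),z_t-x_i^*\rangle+L_i\|z_t-z_{t-1}\|^2.$$

The projection step gives

$$t\langle g_t,z_t-x_i^*\rangle+L_i\|z_t-z_{t-1}\|^2\le L_i\big(\|z_{t-1}-x_i^*\|^2-\|z_t-x_i^*\|^2\big).$$

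Sum over $t$, using $\|z_t-x_i^*\|\le2\rho_i$, and divide by $A_N\ge N^2/2$:

$$F_i(o_{i+1})-F_i(x_i^*)\le2L_i\rho_i^2/N^2+4\rho_ire_i.$$

By (1), $\lambda\ge L/J^2$, so $L_i/(\lambda_iN^2)\le3J^2/N^2\le32\theta$. Strong convexity now yields

$$\lambda_i\|o_{i+1}-x_i^*\|\le\epsilon_i:=4r\sqrt{32\theta+e_i}.\tag{8}$$

By concavity and $e(q)\le32\theta$,

$$\sum_i\epsilon_i\le4rm\sqrt{64\theta}=r/8.\tag{9}$$

*Linking the stages.* By (3), $\|F'(o_0)\|\le r+\zeta\le2r$. Thus stage $0$ satisfies the radius condition, and $F'(x_0^*)=0$.

For $i\ge1$, put $a=F'(x_i^*)=\lambda_i(o_i-x_i^*)$. Monotonicity of $F'$ gives

$$\big\langle a-F'(x_{i-1}^*),\ a-\lambda_i(o_i-x_{i-1}^*)\big\rangle\le0.$$

So $a$ lies in the ball whose diameter joins $F'(x_{i-1}^*)$ and $\lambda_i(o_i-x_{i-1}^*)$, and its norm is at most the sum of their norms. If (8) holds for stage $i-1$, we obtain

$$\|F'(x_i^*)\|\le\|F'(x_{i-1}^*)\|+2\epsilon_{i-1}.$$

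Induction and (9) give $\|F'(x_i^*)\|\le2\sum_{l<i}\epsilon_l\le r/4$. This also verifies the radius condition for stage $i$.

Finally, $F$ is $(L+\lambda)$-smooth and $L+\lambda\le2\lambda_{m-1}$. Hence

$$\|F'(o_m)\|\le\|F'(x_{m-1}^*)\|+2\epsilon_{m-1}\le r/4.$$

By (3), $\tilde r\le r/4+\zeta\le r/2$. ∎

### Proof of Lemma 4

Index the attempts by $l$, with weights $q_l$ and audit losses $\ell_l$. Update (6) is exponential weights on the $2W$ vertices of the unit $\ell_1$-ball, applied to the linearized losses. By convexity, on every run and for every number $M'$ of attempts,

$$\sum_{l\le M'}\big(\ell_l(q_l)-\ell_l(q^*)\big)\le\theta M'+\frac{G^2m}{2\theta}.\tag{10}$$

Condition on the history before attempt $l$, and let $I_l$ indicate its failure. Let $X$ be the average of $\|\bar\xi\|/r$ over its query points. On $\mathcal E$, Lemmas 2 and 3 apply. On $\mathcal E^c$, we use $|e(q_l)-e(q^*)|\le2G$ and $32\theta\le4G$. In both cases,

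$$e(q_l)-e(q^*)\ge32\theta I_l-\theta/8-X-6G\,\mathbf 1_{\mathcal E^c}.$$

Lemma 1 gives $\mathbb EX\le\theta$. It also gives $6G\Pr(\mathcal E^c)\le\theta$, because $G\le16\theta m\sqrt W$, $W\le2^m$ and $m\ge20$.

The audit point is drawn after all messages of the attempt are fixed. Whatever is sent during the audit, (3) keeps $\hat g$ within $\theta r$ of the true gradient. Averaging over the audit point therefore loses at most $2\theta$, and

$$\mathbb E\big[\ell_l(q_l)-\ell_l(q^*)\mid\text{history}\big]\ge32\theta\,\mathbb E[I_l\mid\text{history}]-5\theta.\tag{11}$$

Whether attempt $l$ takes place is determined by its history. We may thus sum (11) up to $M'=\min\{M,M_0\}$ for any fixed $M_0$. Each iteration contains at most $\lceil\log_2(8\kappa)\rceil\le m$ successes, so $\sum_{l\le M'}I_l\ge M'-mk$. Comparing with (10) and using (2),

$$26\,\mathbb EM'\le32mk+\frac{G^2m}{2\theta^2}\le32mk+\frac{128mT_\star}J.$$

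Letting $M_0\to\infty$ proves the lemma. In particular, every iteration terminates almost surely. ∎

## Appendix B. Proof of Theorem 1

Define the Lyapunov function

$$\Psi^k:=f(x^k)-f(x^*)+\frac\mu2\|z^k-x^*\|^2.$$

Let $x=x^{k+1}$ and $g$ be the final pair of iteration $k$. Put $e=g-f'(x)$ and $\Delta=g+\lambda(x-y^k)$, so that $\|e\|\le\zeta$ and $\|\Delta\|\le r_{\min}$.

Convexity at $x^k$ and strong convexity at $x^*$ give

$$\begin{aligned}&(1+\tau)\big(f(x)-f(x^*)\big)-\big(f(x^k)-f(x^*)\big)\\&\qquad\le(1+\tau)\langle f'(x),x-y^k\rangle+\tau\langle f'(x),z^k-x^*\rangle-\frac{\tau\mu}2\|x-x^*\|^2.\end{aligned}$$

Convexity of the squared norm gives

$$(1+\tau)\|z^{k+1}-x^*\|^2\le\|z^k-\tau g/\mu-x^*\|^2+\tau\|x-x^*\|^2.$$

We also have the identity

$$2\lambda\langle f'(x),x-y^k\rangle=-\|g\|^2+\|e\|^2+\|\Delta\|^2-\|g-e-\Delta\|^2.$$

Combine the three displays. Since $\tau^2/\mu=1/\lambda$, the total coefficient of $\|g\|^2$ is nonpositive, and

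$$(1+\tau)\Psi^{k+1}\le\Psi^k+\tau\zeta\|z^k-x^*\|+\frac{\tau^2}\mu\big(\zeta^2+r_{\min}^2\big).\tag{12}$$

Young's inequality gives $\zeta\|z^k-x^*\|\le\Psi^k/2+\zeta^2/\mu$. Since $\|y^k-x^*\|^2\le2\Psi^k/\mu$, the initial value of $r$ is at most $L\sqrt{2\Psi^k/\mu}+\zeta$. Therefore

$$r_{\min}^2\le\mu\Psi^k/16+\zeta^2/\theta^2.$$

Substitute these bounds into (12) and use $\tau\le\theta^2$:

$$(1+\tau)\Psi^{k+1}\le(1+0.6\tau)\Psi^k+2.4\,\tau\zeta^2/\mu.$$

It follows that $\Psi^k\le(1-\tau/3)^k\Psi^0+6\zeta^2/\mu$. This proves (7), because $\Psi^0\le LD^2$ and $\|x^k-x^*\|^2\le2\Psi^k/\mu$.

An attempt, including initialization, audit and acceptance test, takes at most $3J+4n=O(m^2J)$ slots. Each iteration uses $J$ further slots. By Lemma 4, the expected total is $O(m^3(Jk+T_\star))$. Since $J/\tau=O(m^4T_\star)$, the time bound follows. ∎

## Appendix C. Proof of Theorem 2

Auxiliary symbols in this appendix are local. We hide the minimizer along a random path in a graph. We first show that a method advances slowly if it learns little about the next edges. We then show that Byzantine workers can conceal those edges throughout the run.

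### Step 1: The cost

Let $h=\lceil C\log(2\kappa JW)\rceil$ for a sufficiently large absolute constant $C$. For an integer $P\ge1$ chosen below, set

$$K=2(P+1)h,\qquad\Lambda=400\mu K^2,\qquad\chi=\frac1{1000K^3}.$$

We require $\Lambda\le L/100$. In particular, $K\le\sqrt\kappa$.

The vertices are the pairs $(k,u)$ with depth $0\le k\le K$ and $u\in\{0,1\}^h$. Join $(k-1,u_1\dots u_h)$ to $(k,u_2\dots u_hb)$ for each $b\in\{0,1\}$, and give these edges depth $k$. All degrees are at most four.

Start at $o=(0,0^h)$ and choose the $K$ successive bits independently and uniformly. This defines the *hidden path*. Its vertex at depth $k\ge h$ is labeled by the last $h$ bits chosen.

The variable $x$ has one coordinate per vertex, so $p=(K+1)2^h$. Let $\Delta_e(x)$ be the difference of the coordinates at the two ends of an edge $e$, and define

$$\rho(x)=\sqrt{1+\|x\|^2},\qquad\phi_e(x)=\tfrac12\big(|\Delta_e(x)|-\chi\rho(x)\big)_+^2.$$

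Call $e$ *active* at $x$ if $|\Delta_e(x)|>\chi\rho(x)$. Otherwise both $\phi_e$ and its gradient vanish at $x$. With $\Phi=\sum_{e\in\text{path}}\phi_e$, put

$$f(x)=\mu\|x\|^2-2\mu\sqrt{K+1}\,x_o+\Lambda\Phi(x).$$

Let $x^\circ$ equal $1/\sqrt{K+1}$ on the path and zero elsewhere.

**Lemma 5.**

1. *At most $8/\chi^2$ edges are active at any point.*
2. *The gradient of $\sum_ea_e\phi_e$ is Lipschitz with constant $40\max_e|a_e|$.*
3. *The cost $f$ is $\mu$-strongly convex, and $\|x^*-x^\circ\|\le0.1$.*

*Proof.* The degree bound gives $\sum_e\Delta_e(x)^2\le8\|x\|^2$, which proves the first claim.

Each $\phi_e$ has a locally Lipschitz gradient. Along a line with unit direction $v$, its second derivative vanishes almost everywhere on the inactive set. On the active set it equals

$$\big(\pm\Delta_e(v)-\chi\langle\rho',v\rangle\big)^2-\chi\big(|\Delta_e(x)|-\chi\rho\big)\,v^\top\rho''v.\tag{13}$$

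Here $\|\rho'\|\le1$ and $0\preceq\rho''\preceq I/\rho$. Summed over active edges, the squares in (13) are at most $16+16$. The subtracted terms sum to at most $\sum_e\Delta_e(x)^2/\rho^2\le8$. This proves the second claim.

Expression (13) is at least $-2\chi$, and $2\chi K\Lambda\le\mu$. Hence $f$ is $\mu$-strongly convex. Next,

$$\big|\langle x,x^\circ\rangle-\sqrt{K+1}\,x_o\big|\le\sqrt K\sum_{e\in\text{path}}|\Delta_e(x)|\le K\sqrt{2\Phi(x)}+K^{3/2}\chi\rho(x).$$

Use $f(x^\circ)=-\mu$ and $\Lambda\Phi-2\mu K\sqrt{2\Phi}\ge-2\mu^2K^2/\Lambda$ to obtain

$$\frac{f(x)-f(x^\circ)}\mu\ge\|x-x^\circ\|^2-\frac1{200}-\frac{\rho(x)}{500}.$$

At $x=x^*$ the left side is nonpositive, and $\rho(x^*)\le2+\|x^*-x^\circ\|$. Thus $\|x^*-x^\circ\|\le0.1$. ∎

### Step 2: The samples

Let $\bar a_e=\Lambda$ on the path and $\bar a_e=0$ elsewhere. Set $\sigma=L/(200h)$, draw independent standard Gaussians $\Gamma_{w,j,e}$, and define

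$$a_{w,j,e}=\bar a_e+\sigma\Big(\Gamma_{w,j,e}-\frac1J\sum_{j'}\Gamma_{w,j',e}\Big),\tag{14}$$

$$f_{w,j}(x)=\mu\|x\|^2-2\mu\sqrt{K+1}\,x_o+\sum_ea_{w,j,e}\phi_e(x).$$

Then $f_w=f$ for every worker, so $\delta=0$. We truncate the Gaussians in Step 5.

We strengthen the method by letting one controller choose all queries and see all answers. A query $(w,j,x)$ *reads*, in a fixed order, the entries $a_{w,j,e}$ of all edges active at $x$. These entries determine the value and the gradient. Byzantine workers will follow the protocol using forged entries.

Call $(a_{w,j,e})_{j\le J}$ a *row*. Suppose that $l<J$ of its entries have been read and have sum $S$. Given the path and the history, a new entry has law

$$\mathcal N\Big(\frac{J\bar a_e-S}{J-l},\ \sigma^2\Big(1-\frac1{J-l}\Big)\Big).\tag{15}$$

If $l\le J/2-1$, changing $\bar a_e$ from $\Lambda$ to $0$ shifts this law by at most $s:=3\Lambda/\sigma$ standard deviations.

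Divide time into $P$ *phases* of $n$ slots. *Block $i$* consists of the path edges with depths in $((i-1)h,ih]$. The first read of an entry is *sensitive* if, for some $i$, it occurs in phase $i$, its edge is in block $i$, and fewer than $n$ entries of its row were read before. Each worker has at most $Kn$ sensitive reads.

The *honest experiment* draws every new entry from (15). The *masked experiment* does the same, except that it uses $\bar a_e=0$ for sensitive reads.

### Step 3: Slow progress

**Lemma 6.** *The output after $Pn$ slots satisfies $\Pr(\|\hat x-x^\circ\|\le0.3)\le0.1$ in each of the following cases:*

- *(a) the honest experiment with $n=1$;*
- *(b) the honest experiment with $n=\lfloor J/2\rfloor\ge1$ and $Wns^2\le1/3$;*
- *(c) the masked experiment with $n=\lfloor J/2\rfloor\ge1$.*

*Proof.* An *escape* in phase $i$ is a query that activates a path edge of depth greater than $ih$. Let $A_i$ be the event that the first escape occurs in phase $i$.

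Let $Q_i$ be the same experiment with $\bar a_e$ set to zero on all edges of depth greater than $(i-1)h$. Under $Q_i$, the run is independent of the path bits after depth $(i-1)h$. Given the run, any vertex of depth greater than $ih$ is therefore on the path with probability $2^{-h}$. By Lemma 5,

$$Q_i(A_i)\le8Wn\chi^{-2}2^{-h}.$$

Before a first escape in phase $i$, the actual experiment and $Q_i$ use the same conditional laws, except possibly for sensitive reads in phase $i$. In case (a), no such read precedes the escaping slot. In case (c), their laws also agree. In both cases $\Pr(A_i)=Q_i(A_i)$.

In case (b), the likelihood ratio, stopped at the first escape or the end of phase $i$, has at most $Wnh$ factors. Under $Q_i$, each has conditional second moment at most $e^{s^2}$. Cauchy–Schwarz gives $\Pr(A_i)\le(e^{h/3}Q_i(A_i))^{1/2}$. Thus, in all three cases,

$$\Pr(\text{an escape occurs})\le P\,(8Wn\chi^{-2})^{1/2}\,2^{-h/4}.\tag{16}$$

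On the event of no escape, the actual law agrees with $Q_{P+1}$. Suppose that $\|\hat x-x^\circ\|\le0.3$. Then $\|\hat x\|\le2$, so at most $16(K+1)$ coordinates of $\hat x$ exceed $1/(2\sqrt{K+1})$. One of them must lie on the path at depth greater than $K/2=(P+1)h$, since otherwise

$$\|\hat x-x^\circ\|^2\ge\frac K{8(K+1)}\ge0.1.$$

Under $Q_{P+1}$, this has probability at most $16(K+1)2^{-h}$. The prefactors here and in (16) are polynomial in $\kappa JW$. For large $C$, the two probabilities sum to at most $0.1$. ∎

### Step 4: The attack

**Lemma 7.** *Let $\beta=\alpha/10>0$ and $n=\lfloor J/2\rfloor\ge1$, and suppose that*

$$Kns^2\le\frac{\beta^2}{16h^2}.\tag{17}$$

*Before the run, make each worker Byzantine independently with probability $\beta$. There is an attack under which the joint law of the path and the run is within total variation distance $0.1$ of the masked experiment.*

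*Proof.* Fix the path. Standardize a sensitive entry according to (15), and call the result $y$. Its honest law is $\mathcal N(0,1)$. Its masked law is $\mathcal N(-s',1)$, where $s'\in[0,s]$ is determined by the past. The ratio of the masked to the honest density is

$$\exp(-s'y-s'^2/2).\tag{18}$$

For each worker, define a process $Z_w$ that starts at $1$ and changes only at that worker's sensitive reads:

- If $Z_w<1-\beta/2$, leave it unchanged.
- Otherwise, if $|y|\le h$, multiply it by (18).
- Otherwise, multiply it by $\Pr(|\mathcal N(-s',1)|>h)/\Pr(|\mathcal N(0,1)|>h)$.

Each multiplier has conditional mean one under the honest law, so $Z_w$ is a martingale under that law. The last multiplier is at least one. By (17), $sh+s^2/2\le\beta/2$, so every multiplier is at least $1-\beta/2$. Hence $Z_w\ge(1-\beta/2)^2>1-\beta$ at all times, and

$$Y_w:=\frac{Z_w-(1-\beta)}\beta$$

is a positive martingale starting at $1$.

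A Byzantine worker draws each new entry with density $Y_w^{\rm new}/Y_w^{\rm old}$ relative to (15), computed from its own earlier answers. It repeats its answer when an entry is read again. This rule uses only the path and that worker's history.

Given the Byzantine set, the run has density $\prod_{w\in\mathcal B}Y_w$ relative to the honest experiment. Averaging over the set gives the density

$$\prod_w(1-\beta+\beta Y_w)=\prod_wZ_w.$$

This equals the density of the masked experiment on the following event: every sensitive read has $|y|\le h$, and no worker's running product of the factors (18) falls below $1-\beta/2$.

In the masked experiment, write $y=g-s'$, where $g$ is conditionally standard Gaussian. The logarithm of (18) is $-s'g+s'^2/2\ge-s'g$. A running product can therefore fall below $1-\beta/2$ only if a partial sum of the terms $s'g$ exceeds $\beta/2$. By the Gaussian maximal inequality and (17), this has probability at most

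$$\exp\Big(-\frac{\beta^2}{8Kns^2}\Big)\le e^{-2h^2}$$

for each worker. The event above thus fails with masked probability at most

$$We^{-2h^2}+2WKn\,e^{-(h-1)^2/2}\le0.1.$$

The two densities agree on that event, which proves the claim. ∎

### Step 5: Completion of the proof

*Admissible instances.* In every regular row with $\max_j|\Gamma_{w,j,e}|>h$, replace all the Gaussians by zero. The row means do not change, and now $|a_{w,j,e}|\le\Lambda+2h\sigma\le L/50$. By Lemma 5, every sample cost has smoothness at most $2\mu+4L/5\le L$.

At most $8WPn/\chi^2$ rows are read, and the Gaussians of a regular row are independent of the history before its first read. The replacement therefore changes the run with probability at most $16WPnJ\chi^{-2}e^{-h^2/2}\le0.1$.

Use no attack in cases (a) and (b) of Lemma 6. In case (c), assume (17) and use the attack of Lemma 7. By Lemmas 5–7, in each case

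$$\Pr(\|\hat x-x^*\|\le0.2)\le0.3.$$

In case (c), Markov's inequality gives $|\mathcal B|\le B$ with probability at least $0.9$. By averaging, some fixed instance and some fixed set of at most $B$ Byzantine workers make the displayed probability at most $1/3$.

Now replace each cost $f_{w,j}(x)$ by $(D/2)^2f_{w,j}(2(x-x^0)/D)$. This preserves $\mu$ and $L$, gives $\|x^0-x^*\|\le D$, and turns the distance $0.2$ into $D/10$. So $Pn$ slots do not suffice.

*Choice of $P$.* Since $s=2.4\cdot10^5hK^2/\kappa$, there is an absolute $c_1>0$ such that all conditions of a case hold whenever $K\le\bar K$, where $\bar K$ is as follows.

| Case | $\bar K$ | Order of $n\bar K/h$ |
|---|---|---|
| (a) | $c_1\sqrt\kappa/h$ | $\sqrt\kappa/h^2$ |
| (b) | $c_1\kappa^{1/2}(JW)^{-1/4}/h$ | $J^{3/4}\kappa^{1/2}W^{-1/4}/h^2$ |
| (c) | $c_1(\alpha^2\kappa^2/J)^{1/5}/h$ | $J^{4/5}(\alpha\kappa)^{2/5}/h^2$ |

If $\bar K\ge4h$, the largest admissible $P$ is at least $\bar K/(6h)$.

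Let the method use $T\le c_0T_\star/\log^2(2\kappa JW)$ slots, and suppose first that $T\ge J$. For small $c_0$, the largest term of (1) is one of the last three, and its case has $\bar K\ge4h$. When $J=1$, that term is $\sqrt\kappa$, so cases (b) and (c) are needed only for $J\ge2$. Decreasing $c_0$ if necessary gives $Pn\ge T$, as required.

Finally, suppose that $T<J$. Use the one-dimensional costs $\mu x^2/2-a_{w,j}x$, with $x^*$ uniform on $\{x^0-D,x^0,x^0+D\}$. Draw the rows as in (14), with mean $\mu x^*$ and arbitrary $\sigma$. No row is read completely, so every variance in (15) is at least $\sigma^2/2$. The shifts between the three hypotheses do not depend on $\sigma$. As $\sigma\to\infty$, the total variation distances between the three laws of the run tend to zero. The probability of locating $x^*$ within $D/10$ is then at most $1/3+o(1)$, and averaging gives a fixed instance on which it is below $1/2$. ∎
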